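# Prototype Classifiers Have No Optimal Proper Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely and Shalev-Shwartz showed that some multiclass problems can be learned optimally only by improper algorithms. Their example is artificial, and for linear classes they gave a nearly optimal learner that is proper. We show that improperness is already necessary for the nearest-prototype classifier, and for the linear classifier with unit-norm weights. With $k\ge 2d$ labels in a sufficiently large dimension $d$, and for $\epsilon\le c/\log d$, the best proper learner needs $\Theta(dk\log(k/\epsilon)/\epsilon)$ examples. This is as many as the worst empirical risk minimizer needs, whereas an efficient improper learner needs only $\Theta(dk/\epsilon)$. For $k\le d+1$ there is no gap. When the same classifiers read words of length $t$, the gap grows to $\log(tk/\epsilon)$. For words of unbounded length we obtain a standard model, with a fixed number of parameters, that is learnable but not properly learnable.

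## 1 Introduction

In multiclass classification, a learner sees instances labeled by one of $k$ classes and must label new instances. Most methods are *proper*: they fix a family of classifiers and return a member of it. In binary classification this costs at most a logarithmic factor in the accuracy parameter.

Daniely and Shalev-Shwartz (2014) discovered that the multiclass case is different. They constructed classes on which every proper learner loses a factor logarithmic in the number of labels, and a learnable class that has no proper learner. In these constructions the labels are the names of the hypotheses.

Their findings for linear classes were more reassuring. Some empirical risk minimization (ERM) rules still lose a factor that grows with the number of labels. However, an efficient proper rule avoids the loss: with $D$ parameters it needs $\tilde O(D/\epsilon)$ examples, however many labels there are. This leaves two questions.

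1. Is improperness ever necessary for a class that is used in practice?
2. Does the guarantee for proper learning of linear classes survive a natural constraint on the weights?

We study two familiar subclasses of the linear classifiers. The *nearest-prototype classifier* keeps one point for each label and predicts the label of the closest point. The *cosine classifier* is the linear classifier whose weight vectors have unit norm. Both are common output layers (Snell et al., 2017; Wang et al., 2017), and both impose a single quadratic equation on the weights of each label.

We prove that this equation destroys the guarantee. Once the number of labels is twice the dimension, no proper learner improves on the worst ERM by more than a constant factor. The lower bound is information-theoretic and applies to randomized learners. The remedy is simple: it suffices to give the prototypes one more coordinate, on which the data vanish.

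We then apply the result to structured outputs. Reading a word letter by letter with the nearest-prototype rule is learnable from a number of words that does not depend on their length. A proper learner needs a number that tends to infinity with the length. We also determine the ERM sample complexity of the dimension-based structured class of Daniely and Shalev-Shwartz, which they left open.

The sample complexity of unrestricted learning is now understood (Brukhim et al., 2022; Pabbaraju, 2026), but those results do not give proper learners. Subsequent separations for proper multiclass learning, such as those of Asilis et al. (2025), use classes built for the purpose.

Two earlier results are closest to ours. Bousquet et al. (2020) gave binary classes on which proper learners lose a factor of $\log(1/\epsilon)$, and showed that halfspaces are not among them. Csikós et al. (2019) proved that unions of $k$ halfspaces have VC dimension $\Omega(dk\log k)$. This implies that *some* ERM for linear classifiers loses a factor of $\log k$. To our knowledge, the best previous bound valid for *all* proper learners of our two classes was $\Omega(dk/\epsilon)$, which holds for improper learners too. Our contribution is the lower bound. The matching upper bounds use known methods.

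**Basic definitions:** A *weight* is a pair $w=(p,\theta)\in\mathbb R^d\times\mathbb R$, which we identify with the function $w(x)=\langle p,x\rangle+\theta$. Weights $w_1,\dots,w_k$ define the *affine classifier* $x\mapsto\arg\max_y w_y(x)$. A tie counts as an error. We consider the subclasses

$$
\mathcal P_{d,k}=\Big\{x\mapsto\arg\min_y\|x-p_y\| \;:\; p_y\in\mathbb R^d\Big\},\qquad
\mathcal C_{d,k}=\Big\{x\mapsto\arg\max_y\langle p_y,x\rangle \;:\; \|p_y\|=1\Big\}.
$$

We work in the realizable case, so the examples are i.i.d. and some member of the class has zero error. The *sample complexity* of a learner is the number of examples after which its error is at most $\epsilon$ with probability at least $1-\delta$, for every realizable distribution. We write $m_{\rm PAC}$ for the sample complexity of the best learner, $m_{\rm prop}$ for that of the best proper learner, and $m_{\rm ERM}$ for that of the worst ERM. Thus $m_{\rm PAC}\le m_{\rm prop}\le m_{\rm ERM}$. The constants $d_0$ and $c>0$ below are absolute, and we do not optimize them.

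## 2 No optimal learner can return prototypes

**Theorem 1.** *Let $d\ge d_0$, $k\ge 2d$, $\epsilon\le c/\log d$ and $\delta\le c$. For each of $\mathcal P_{d,k}$ and $\mathcal C_{d,k}$:*

- $m_{\rm PAC}=\Theta\left(\dfrac{dk+\log(1/\delta)}{\epsilon}\right)$*, and this is attained by an efficient improper learner.*
- *Both $m_{\rm prop}$ and $m_{\rm ERM}$ are* $\Theta\left(\dfrac{dk\log(k/\epsilon)+\log(1/\delta)}{\epsilon}\right)$.

In particular, the gap is unbounded as $k$ grows with $d$ and $\epsilon$ fixed. We explain the idea here. Section 5 presents the construction, and Appendix C contains the proofs.

Suppose that the data confine one prototype to a sphere. Each position on the sphere takes a small cap of instances away from a background label $0$. We choose the true position at random and delete its cap from the distribution. An improper learner can move to the center of the sphere and take nothing. A proper learner must choose a cap, and it cannot recognize the deleted one until the sample has hit most of the others. This costs a coupon-collector factor. Hiding a hole in this way is also the idea behind the lower bounds of Daniely and Shalev-Shwartz (2014) and Bousquet et al. (2020).

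There are three obstacles to carrying this out.

- The confinement must be enforced by the data, against a learner that controls every prototype and may ignore an $\epsilon$ fraction of the examples.
- To obtain $\log k$, a constant fraction of the labels must compete for the same background instances. Their errors must add up even if the learner tries to make them overlap.
- Each label has only one quadratic equation, and that equation must make $\Theta(d)$ parameters hard to learn.

## 3 Gaps for structured output prediction

For a class $\mathcal H$, let $\mathcal H^t$ consist of the maps $(x_1,\dots,x_t)\mapsto(h(x_1),\dots,h(x_t))$ with $h\in\mathcal H$. A prediction is wrong if any letter is wrong. The class $\mathcal H^\infty$ is defined in the same way on words of all finite lengths.

**Theorem 2.** *Let $d\ge d_0$, $k\ge2d$, and let $\mathcal H$ be $\mathcal P_{d,k}$ or $\mathcal C_{d,k}$. Let $\delta\le c$ and $\epsilon\le c\min\{1,t/\log d\}$.*

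- *For $1\le t\le\infty$, the class $\mathcal H^t$ has* $m_{\rm PAC}=\Theta\left(\dfrac{dk+\log(1/\delta)}{\epsilon}\right)$.
- *For finite $t$, both $m_{\rm prop}$ and $m_{\rm ERM}$ are* $\Theta\left(\dfrac{dk\log(tk/\epsilon)+\log(1/\delta)}{\epsilon}\right)$.
- *In particular, $\mathcal H^\infty$ is learnable, but not by any proper learner.*

The structured class $\mathcal H_{d,t,k}$ of Daniely and Shalev-Shwartz is $\mathcal L^t$, where $\mathcal L$ is the class of all homogeneous linear classifiers. They proved that its ERM sample complexity is $\Omega(dk\log t/\epsilon)$. They quoted an upper bound linear in $t$ and asked to close the gap.

**Corollary 3.** *For all $d,k\ge2$ and finite $t$, the class $\mathcal H_{d,t,k}$ has*

$$m_{\rm ERM}=O\left(\frac{dk\log(tk/\epsilon)+\log(1/\delta)}{\epsilon}\right).$$

*This bound is tight under the assumptions of Theorem 2.*

The upper bound is a counting argument, and shows that their logarithmic dependence on $t$ is the right one. For the lower bound, consider an ERM that returns a member of $\mathcal C_{d,k}^t$ whenever a consistent one exists. On targets from $\mathcal C_{d,k}^t$ it is a proper learner for that class, so Theorem 2 applies.

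## 4 Efficient optimal learners

**Theorem 4.** *Let $d,k\ge2$ and $1\le t\le\infty$, and let $\mathcal H$ be $\mathcal P_{d,k}$ or $\mathcal C_{d,k}$.*

- *There is an efficient learner for $\mathcal H^t$ that returns an affine classifier and has sample complexity $O((dk+\log(1/\delta))/\epsilon)$.*
- *If $k\le d+1$, the same bound is attained by a proper learner.*

The learner is a hard-margin multiclass SVM (Crammer and Singer, 2001). It minimizes $\sum_y\|w_y\|^2$ subject to

$$
w_y(x)-w_{y'}(x)\ge\sqrt{1+\|x\|^2}\tag{1}
$$

for every labeled letter $(x,y)$ in the sample and every $y'\ne y$. The analysis combines the compression argument of Daniely and Shalev-Shwartz with the stability argument of Bousquet et al. (2020).

This learner leaves the class by only one coordinate. An affine classifier is a power diagram, and hence a slice of a Voronoi diagram in one more dimension (Aurenhammer, 1987). Explicitly, append $\sqrt{B-2\theta_y-\|p_y\|^2}$ to each $p_y$, for a large $B$, and append $0$ to each instance.

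The second part shows that the assumption $k\ge2d$ in Theorem 1 is sharp up to a factor of two.

## 5 The lower bound for proper learners

We treat both classes at once. For $\mathcal P_{d,k}$ put $N=d$ and $\kappa=0$. For $\mathcal C_{d,k}$ put $N=d-1$ and $\kappa=1$, and use only instances of the form $(x,1)$ with $x\in\mathbb R^N$. In both cases, the proper hypotheses are exactly the affine classifiers on $\mathbb R^N$ whose weights satisfy

$$
Q(p,\theta):=\|p\|^2+\kappa\theta^2+2\theta=0.
$$

For $\kappa=0$ this says that $\theta=-\|p\|^2/2$. For $\kappa=1$ it says that $(p,\theta+1)$ is a unit vector.

Put $K=\lfloor k/4\rfloor$. We rename the labels as two *anchors* $0,0'$, the *free* labels $1,\dots,K$, and $k-K-2$ *rigid* labels.

### 5.1 Confining the prototypes

The first lemma shows that a distribution can confine most of the free labels to spheres of our choice.

**Lemma 5.** *Assume $k\ge2d$ and $d\ge28$. Let $F_1,\dots,F_K:\mathbb R^q\to\mathbb R^r$ be affine maps, where $2r+q+6\le N$. Let $\Sigma\subset\mathbb R^q$ be a sphere centered at the origin, let $X\subset\mathbb R^r$ be bounded, and let $\beta>0$. There are a map $\iota:X\to\mathbb R^N$ and a finitely supported distribution $\Pi$ on labeled examples with the following properties.*

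1. *For all $v_1,\dots,v_K\in\Sigma$ there is a proper hypothesis with zero error on $\Pi$ that labels $\iota(x)$ by $0$ whenever $\langle x,F_j(v_j)\rangle<0$ for all $j$.*
2. *Let $h$ be a proper hypothesis with error at most $1/96$ on $\Pi$. Then there are $J\subseteq[K]$ with $|J|\ge K/2$, and $v_j\in\Sigma$ for $j\in J$, such that $h(\iota(x))\ne0$ whenever $\langle x,F_j(v_j)\rangle\ge\beta$ for some $j\in J$.*

### 5.2 Making the errors add up

We take $\Sigma=\{v=(v^1,\dots,v^n)\in(\mathbb R^3)^n:\|v\|^2=n\}$. Let $Z=[n]\times S^2$. Let $\sigma$ and $\sigma_2$ be the uniform probability measures on $Z$ and $S^2$. Each $v\in\Sigma$ defines a union of caps

$$
C(v,s)=\{(b,\nu)\in Z:\langle v^b,\nu\rangle>1-s\}.
$$

A learner may shrink some blocks of $v$ and enlarge others. On the two-dimensional sphere the area of a cap is linear in its height, so this gains little.

**Lemma 6.** *If $v\in\Sigma$ and $0<\eta\le1/n$, then $\sigma(C(v,\eta/2))\ge\eta/24$. If every block of $v$ is a unit vector, then $\sigma(C(v,2\eta))=\eta$.*

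The next lemma builds the background distribution. Each free label $j$ sees a background instance as a point $\phi_j$ of $Z$, or does not see it, which we write as $\phi_j=\bot$. On average over pairs of labels, these views are not much more correlated than independent ones.

**Lemma 7.** *Let $0<\eta<1/2$ and $r=144(n+2)$. There are affine maps $F_1,\dots,F_K:\mathbb R^{3n}\to\mathbb R^r$ and jointly distributed random variables $x\in\mathbb R^r$, $\lambda>0$ and $\phi_1,\dots,\phi_K\in Z\cup\{\bot\}$ such that the following hold for all measurable $E,E'\subseteq Z$.*

1. $\Pr(\phi_j\in E)=\sigma(E)/2$.
2. *For $i\ne j$, $\Pr(\phi_i\in E,\ \phi_j\in E')\le\Gamma_{ij}\,\sigma(E)\sigma(E')$, where $\sum_{i\ne j}\Gamma_{ij}\le43K^2(1+\ln n)$.*
3. *Almost surely, for every $j$ and every $v\in\Sigma$,*

$$
\phi_j\in C(v,\eta/2)\ \Longrightarrow\ \langle x,F_j(v)\rangle\ge\lambda,
\qquad
\phi_j\notin C(v,2\eta)\ \Longrightarrow\ \langle x,F_j(v)\rangle<0 .
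$$

Preventing the learner from overlapping its errors is a Kakeya-type problem. We bound pairwise intersections as in Córdoba (1977), whose estimate loses a logarithm for strips in the plane. In our setting a loss of $\log k$ would make the bound useless at fixed $\epsilon$. We avoid it by drawing the directions from a space of higher dimension, which is the phenomenon behind the theorem of Marstrand (1979) on planes in $\mathbb R^3$. The logarithm remains only in the block index, and this is the source of the condition $\epsilon\le c/\log d$.

## References

J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng. Proper learnability and the role of unlabeled data. *ALT*, 2025.

F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM J. Comput.*, 1987.

A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

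O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, 1977.

K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2001.

M. Csikós, N. Mustafa and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 2019.

A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *COLT*, 2011.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

J. M. Marstrand. Packing planes in $\mathbb R^3$. *Mathematika*, 1979.

B. K. Natarajan. On learning sets and functions. *Machine Learning*, 1989.

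C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

J. Snell, K. Swersky and R. Zemel. Prototypical networks for few-shot learning. *NeurIPS*, 2017.

F. Wang, X. Xiang, J. Cheng and A. Yuille. NormFace: $L_2$ hypersphere embedding for face verification. *ACM Multimedia*, 2017.

## Appendix A. Further directions

Our results do not cover small dimensions, the range $d+1<k<2d$, or, for single letters, accuracies between $c/\log d$ and a constant. The hard distributions have very small margins, and we do not address the margin-based structured class of Daniely and Shalev-Shwartz. It would also be interesting to know whether proper agnostic learning of prototypes requires $\Omega(dk\log k/\epsilon^2)$ examples.

## Appendix B. Background

A set of instances is *N-shattered* if one can fix two distinct labels at each instance so that every choice between them is realized by the class. The *Natarajan dimension* is the largest size of such a set.

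**Fact 8** (Natarajan, 1989; Daniely et al., 2011). *A class of Natarajan dimension $D\ge2$ has $m_{\rm PAC}=\Omega((D+\log(1/\delta))/\epsilon)$ for $\epsilon,\delta\le c$.*

**Fact 9** (Blumer et al., 1989). *Suppose that a class has at most $G$ patterns of errors on any $2m$ examples, and that $m\ge8/\epsilon$. Then the probability that some hypothesis with error greater than $\epsilon$ is consistent with $m$ random examples is at most $2G\cdot2^{-\epsilon m/2}$.*

We also use the standard fact that $M\ge D$ linear forms on $\mathbb R^D$ have at most $(2eM/D)^D$ sign vectors in $\{-,0,+\}^M$.

## Appendix C. Proofs

### C.1 Proof of Lemma 5

**The target weights.** Write $F_j(v)=A_jv+f_j$. Rescale $\Sigma$, and multiply $\beta$ and all the $F_j$ by a small positive constant. We may then assume that $\Sigma$ has radius $1/4$, that $\|A_j\|\le1$, and that $\|f_j\|\le1/4$. The map

$$
I_jv=\big(A_jv,\ (I-A_j^{\top}A_j)^{1/2}v\big)\in\mathbb R^{r+q}
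$$

is an isometric embedding.

Give every label $y$ a *tag* $\tau_y\in\mathbb R^4$ of norm at most $1/4$, with the following property.

$(*)$ For every two labels $y,a$, some linear functional on $\mathbb R^4$ attains its maximum over the tags exactly at $\tau_y$ and $\tau_a$.

Distinct points of the curve $(z,z^2,z^3,z^4)$ have this property, as the polynomial $-(z-z_y)^2(z-z_a)^2$ shows. The property is preserved by small perturbations. It implies that no three tags are collinear.

We use the coordinates $\mathbb R^{r+q}\times\mathbb R^r\times\mathbb R^4\times\mathbb R\times\mathbb R$ of $\mathbb R^N$, and set any remaining coordinates to zero. Define

$$
\begin{aligned}
p_j(v)&=(I_jv,\ f_j,\ \tau_j,\ \pi_j,\ 0)&&\text{for free }j\text{ and }v\in\Sigma,\\
p_0&=(0,\ 0,\ \tau_0,\ \pi_0,\ 0),\\
p_y&=(0,\ 0,\ \tau_y,\ 0,\ -1/4)&&\text{for }y=0'\text{ and rigid }y.
\end{aligned}
$$

The numbers $\pi_j$ and $\pi_0$ are chosen so that $\|p_j(v)\|=\|p_0\|=1/2$. Complete each vector to a weight by taking the largest $\theta$ with $Q(p,\theta)=0$. Then $w_j(v)$ and $w_0$ have the same offset $\theta$.

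No open piece of the quadric $\{Q=0\}$ lies in a hyperplane. We can therefore perturb the rigid weights along the quadric so that any $N+2$ of them are affinely independent in $\mathbb R^{N+1}$. We keep the perturbation small enough that $(*)$ still holds and that the coordinate that was $-1/4$ stays negative.

Let $\iota(x)=((x,0),\,x,\,0,\,0,\,B)$. Then

$$
w_j(v)(\iota(x))-w_0(\iota(x))=\langle x,F_j(v)\rangle.\tag{2}
$$

Choose $B$ so large that, throughout $\iota(X)$, the label $0'$ and all rigid labels score less than the label $0$.

For free $j$, let $U_j\subset\mathbb R^N$ be the image of $I_j$, and let $\bar w_j$ be $w_j(v)$ with the part $I_jv$ replaced by zero. For the other labels put $U_y=\{0\}$ and $\bar w_y=w_y$. As functions on $U_y^\perp$, the target weight of $y$ and $\bar w_y$ coincide.

**The distribution $\Pi$.** A *link* is either the pair $(0',0)$ or a pair $(y,a)$ in which $a$ is an anchor and $y$ is not. Fix a link $(y,a)$ and let $g=\bar w_y-w_a$. Choose a vector $z$ in the tag coordinates with $\langle\nabla g,z\rangle=1$.

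The set $H=\{x\in U_y^\perp:g(x)=0\}$ is an affine hyperplane of $U_y^\perp$. Choose $2N$ points of $H$, any $N$ of which span it affinely. Translate them all by a large multiple of the vector in the tag coordinates that $(*)$ provides for $y$ and $a$. They remain in $H$. Moreover, within distance $\|z\|$ of each point, $y$ and $a$ now have the two highest scores, for all $v_1,\dots,v_K\in\Sigma$.

For a small $\gamma\in(0,1)$, replace each of these points $x$ by a *pin*, consisting of the two examples

$$
(x+\gamma z,\ y)\qquad\text{and}\qquad(x-\gamma z,\ a).
$$

The distribution $\Pi$ gives mass $1/3$ to the link $(0',0)$, spreads $1/3$ evenly over the links of free labels, and spreads $1/3$ evenly over the links of rigid labels. Within a link it is uniform on the $4N$ examples.

Since $g(x\pm\gamma z)=\pm\gamma$, every target is correct on every pin. Together with (2), this proves part 1.

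**Rigidity.** Let $h$ have weights $w'_y$ on the quadric and error at most $1/96$ on $\Pi$. From now on, the constants in $O(\cdot)$ may depend on everything chosen before $\gamma$, but not on $\gamma$ or $h$. The size of an affine function is the norm of its coefficient vector.

Call a link *intact* if $h$ is correct on both examples of at least $N$ of its pins. On a link that is not intact, $h$ errs on more than a quarter of the examples. Hence $(0',0)$ is intact.

Call a label *good* if both of its links are intact. On the examples of a label that is not good, the error exceeds $1/8$. So at least $3/4$ of the free labels and $3/4$ of the rigid labels are good. The number of good rigid labels is at least $\frac34(\frac32d-2)\ge N+2$. Let $J$ be the set of good free labels.

Consider an intact link $(y,a)$. Put $g'=w'_y-w'_a$ and $s_{ya}=\langle\nabla g',z\rangle$. A correct pin at $x$ gives $g'(x+\gamma z)>0>g'(x-\gamma z)$. Therefore $s_{ya}>0$ and $|g'(x)|<\gamma s_{ya}$.

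The function $g'/s_{ya}-g$ thus has zero derivative along $z$, and has absolute value at most $\gamma$ on a set that spans $H$. There are finitely many possibilities for this set, so

$$
w'_y-w'_a=s_{ya}\big(\bar w_y-w_a+O(\gamma)\big)\qquad\text{on }U_y^\perp.\tag{3}
$$

Write $s=s_{0'0}$. For a good label $y$, combining (3) for the links $(y,0)$, $(y,0')$ and $(0',0)$ gives, on $U_y^\perp$,

$$
(s_{y0}-s)(\bar w_y-w_0)-(s_{y0'}-s)(\bar w_y-w_{0'})=O\big(\gamma(s+s_{y0}+s_{y0'})\big).
$$

The two functions on the left are linearly independent, because the three tags are not collinear. For small $\gamma$ it follows that $s_{y0}=s(1+O(\gamma))$.

Now normalize by setting $\tilde w_y=w_0+(w'_y-w'_0)/s$. These weights define the same classifier $h$, and $\tilde w_0=w_0$. By (3), every good label satisfies

$$
\tilde w_y=\bar w_y+(u_y,0)+O(\gamma)\qquad\text{for some }u_y\in U_y.\tag{4}
$$

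The weight $w'_y$ is $s\tilde w_y$ plus a vector that does not depend on $y$. Dividing the equation $Q(w'_y)=0$ by $s^2$, we find an affine function $L$ on $\mathbb R^{N+1}$ such that

$$
Q(\tilde w_y)+L(\tilde w_y)=0\qquad\text{for all }y.
$$

For a good rigid label, (4) gives $Q(\tilde w_y)=O(\gamma)$. So $L$ is $O(\gamma)$ at $N+2$ points that lie within $O(\gamma)$ of one of finitely many affine bases. Hence all coefficients of $L$ are $O(\gamma)$.

For $j\in J$, the linear part of $\bar w_j$ is orthogonal to $U_j$, so $Q(\bar w_j+(u_j,0))=\|u_j\|^2-1/16$. Consequently

$$
\|u_j\|^2-1/16=O(\gamma)(1+\|u_j\|),
$$

which gives $\|u_j\|=1/4+O(\gamma)$. Define $v_j\in\Sigma$ by $I_jv_j=u_j/(4\|u_j\|)$. Then $\tilde w_j=w_j(v_j)+O(\gamma)$. By (2) and the boundedness of $X$,

$$
\tilde w_j(\iota(x))-\tilde w_0(\iota(x))=\langle x,F_j(v_j)\rangle+O(\gamma).
$$

Choosing $\gamma$ so that the last term is smaller than $\beta$ in absolute value proves part 2. ∎

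### C.2 Proof of Lemma 6

By Archimedes' formula, for $\theta\ge0$ the cap $\{\nu:\langle u,\nu\rangle>\theta\}$ has measure $\frac12(1-\theta/\|u\|)_+$. This gives the second claim.

For the first claim put $\theta=1-\eta/2$. If some block has norm at least $2$, it alone contributes at least $1/(4n)\ge\eta/4$. Otherwise, use that $(1-\theta/\rho)_+\ge(\rho^2-\theta^2)/6$ for $0\le\rho\le2$. Summing over the blocks,

$$
\sigma(C(v,\eta/2))\ge\frac1{12n}\sum_b\big(\|v^b\|^2-\theta^2\big)=\frac{1-\theta^2}{12}\ge\frac{\eta}{24}.\qquad∎
$$

### C.3 Proof of Lemma 7

**The block index.** Let $\xi$ be uniform on $[-n,n]$, and let $\zeta$ be independent of it and uniform on $[0,n]$. Let $b_j$ be $\lceil\xi+\zeta j/K\rceil$, clipped to $\{0,\dots,n+1\}$. Then $b_1\le\dots\le b_K$.

For $b\in[n]$, conditioning on $\zeta$ shows that $\Pr(b_j=b)=1/(2n)$. The map $(\xi,\zeta)\mapsto(\xi+\zeta i/K,\ \xi+\zeta j/K)$ has Jacobian $|i-j|/K$ in absolute value. Hence, for $i\neq j$ and $b,b'\in[n]$,

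$$
\Pr(b_i=b,\ b_j=b')\le\frac1{2n^2}\min\Big\{n,\frac K{|i-j|}\Big\}.\tag{5}
$$

**The point on the sphere.** Let $c_1,\dots,c_K$ be unit vectors in $\mathbb R^6$, to be chosen below. Let $G$ be a $4\times6$ standard Gaussian matrix, independent of $(\xi,\zeta)$, and put $z_j=Gc_j\in\mathbb R^4\cong\mathbb C^2$.

The Hopf map $H(z',z'')=(2z'\overline{z''},\ |z'|^2-|z''|^2)\in\mathbb R^3$ is a homogeneous quadratic map with $\|H(z)\|=\|z\|^2$. It carries the uniform measure on $S^3$ to the uniform measure on $S^2$. So $\nu_j=H(z_j)/\|z_j\|^2$ is uniform on $S^2$.

Put $\phi_j=(b_j,\nu_j)$ if $b_j\in[n]$, and $\phi_j=\bot$ otherwise. Part 1 follows.

Let $\rho_{ij}=\langle c_i,c_j\rangle$. The covariance matrix of $(z_i,z_j)$ has determinant $(1-\rho_{ij}^2)^4$ and eigenvalues at most $2$. The density of $(z_i,z_j)$ is therefore at most $16(1-\rho_{ij}^2)^{-2}$ times that of $N(0,2I_8)$. The same factor bounds the density of $(\nu_i,\nu_j)$ with respect to $\sigma_2\times\sigma_2$. By (5), the inequality in part 2 holds with

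$$
\Gamma_{ij}=8\,(1-\rho_{ij}^2)^{-2}\min\{n,K/|i-j|\}.
$$

Draw the $c_j$ independently and uniformly. Then $\rho_{ij}$ has density proportional to $(1-\rho^2)^{3/2}$, so $\mathbb E(1-\rho_{ij}^2)^{-2}=8/3$. Also,

$$
\sum_{l=1}^K\min\{n,K/l\}\le\int_0^K\min\{n,K/l\}\,dl=K(1+\ln n).
$$

Thus $\mathbb E\sum_{i\ne j}\Gamma_{ij}\le\frac{128}3K^2(1+\ln n)$. Fix vectors $c_j$ for which the sum is at most its expectation. This proves part 2.

**A linear realization.** The expression $\langle u,H(Gc)\rangle-\theta\|Gc\|^2$ is linear in $(u,\theta)\in\mathbb R^4$ and quadratic in $c\in\mathbb R^6$. It therefore equals $\langle T(G),(u,\theta)\otimes c\otimes c\rangle$ for some $T(G)\in\mathbb R^{144}$.

Define random exponents by $\alpha_0=0$ and $\alpha_{b+1}=\alpha_b-|\{i:b_i\le b\}|-1/2$. Because the $b_i$ are nondecreasing, $j\le|\{i:b_i\le b\}|$ holds exactly when $b_j\le b$. Hence $\alpha_b+bj$ increases by at least $1/2$ at each step until $b=b_j$, and then decreases by at least $1/2$ at each step.

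Choose $M>1$ with $(n+1)(\sqrt n+1)M^{-1/2}\le\eta/4$. With the convention $v^0=v^{n+1}=0$, let

$$
x=\big(M^{\alpha_b}\,T(G)\big)_{b=0}^{n+1},\qquad
F_j(v)=\big(M^{bj}\,(v^b,1-\eta)\otimes c_j\otimes c_j\big)_{b=0}^{n+1}.
$$

For $v\in\Sigma$,

$$
\langle x,F_j(v)\rangle
=\|z_j\|^2\sum_{b=0}^{n+1}M^{\alpha_b+bj}\big(\langle v^b,\nu_j\rangle-1+\eta\big)
=\lambda_j\big(\langle v^{b_j},\nu_j\rangle-1+\eta+\Delta\big),
$$

where $\lambda_j=\|z_j\|^2M^{\alpha_{b_j}+b_jj}$ and $|\Delta|\le\eta/4$.

The last bracket is at least $\eta/4$ if $\phi_j\in C(v,\eta/2)$. It is negative if $\phi_j\in Z\setminus C(v,2\eta)$, and also if $\phi_j=\bot$. Part 3 follows with $\lambda=\frac\eta4\min_j\lambda_j$. ∎

### C.4 The lower bound for proper learners in Theorem 1

Let $n$ be the largest integer with $291n+582\le N$. For $d\ge d_0$ we have $n=\Theta(d)$ and $1\le n\le K$. Put

$$
\mu=32\epsilon/K,\qquad\eta=24\mu .
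$$

If $c$ is small enough, the assumption $\epsilon\le c/\log d$ ensures that

$$
\epsilon\le\tfrac1{1000},\qquad\eta\le\tfrac1n,\qquad200\,\eta^{1/4}\le\tfrac14,\qquad86K\eta(1+\ln n)\le\tfrac1{16}.\tag{6}
$$

We show that every proper learner fails with probability at least $3/4$ on some realizable distribution whenever

$$
m\le\frac n{4\eta}\ln\frac1\eta.\tag{7}
$$

The right side of (7) is $\Theta(dk\log(k/\epsilon)/\epsilon)$.

**The distribution.** Apply Lemma 7. Choose $\beta>0$ so that the event $R_0=\{\|x\|>1/\beta\text{ or }\lambda<\beta\}$ has probability at most $\epsilon$. Apply Lemma 5 with $q=3n$ and with $X$ the ball of radius $1/\beta$, to obtain $\iota$ and $\Pi$.

Draw $u=(u_1,\dots,u_K)\in\Sigma^K$ by choosing all blocks $u_j^b$ independently and uniformly from $S^2$. Let $C_j=C(u_j,2\eta)$, so that $\sigma(C_j)=\eta$. The deleted event is

$$
R=R_0\cup\bigcup_j\{\phi_j\in C_j\},\qquad\Pr(R)\le\epsilon+K\eta/2\le1/2 .
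$$

With probability $1/2$, the distribution $\mathcal D_u$ draws an example from $\Pi$. Otherwise it draws $(\iota(x),0)$ conditioned on the complement of $R$. It is realizable by Lemma 5(1) and Lemma 7(3).

**The error of a proper hypothesis.** Let $h$ be the learner's output. If its error on $\Pi$ exceeds $1/96$, then its error on $\mathcal D_u$ exceeds $\epsilon$. In this case put $J=\emptyset$. Otherwise take $J$ and $v_j$ from Lemma 5(2).

For $j\in J$, use Lemma 6 to choose $E_j\subseteq C(v_j,\eta/2)$ with $\sigma(E_j)=\mu$, by a fixed measurable rule. For $j\notin J$ put $E_j=\emptyset$. These sets are determined by the learner's output, without reference to $u$. Define

$$
W=\sum_j\sigma(E_j\cap C_j).
$$

Suppose that $J\ne\emptyset$. For $j\in J$, consider the event that $\phi_j\in E_j\setminus C_j$ and that $\phi_i\notin E_i\cup C_i$ for all $i\ne j$. These events are disjoint. On each of them, unless $R_0$ occurs, the example is not deleted and $h$ misclassifies it. This follows from Lemma 7(3) and Lemma 5(2).

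By the first two parts of Lemma 7 and by (6),

$$
2\,\mathrm{Err}_{\mathcal D_u}(h)\ \ge\ \frac{|J|\mu-W}2-\sum_{i\ne j}\Gamma_{ij}\,\mu(\mu+\eta)-\epsilon
\ \ge\ \frac{K\mu}4-\frac W2-\frac{K\mu}{16}-\epsilon .
$$

If $W\le K\mu/8$, the right side is at least $K\mu/8-\epsilon=3\epsilon$. So in all cases the learner fails unless $W>K\mu/8$.

**The learner cannot find the deleted caps.** Let $E_j^b,C_j^b\subseteq S^2$ be the slices of $E_j$ and $C_j$ at block $b$. Then

$$
W=\frac1n\sum_{j,b}\sigma_2(E_j^b\cap C_j^b).
$$

Call a slice *large* if $\sigma_2(E_j^b)>\sqrt\eta$. For a large slice, $\sigma_2(E_j^b\cap C_j^b)\le\eta\le\sqrt\eta\,\sigma_2(E_j^b)$. So large slices contribute at most $\sqrt\eta\,K\mu$ to $W$.

For the other slices, fix $(j,b)$ and condition on all blocks of $u$ except $u_j^b$. Define $\mathcal D'$ like $\mathcal D_u$, but omit the event $\{\phi_j\in\{b\}\times C_j^b\}$ from the union that defines $R$. Then $\mathcal D'$ does not depend on $u_j^b$.

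The omitted event has probability $\eta/(2n)$, and $\Pr(R)\le1/2$. Hence $\mathcal D_u\le(1+\eta/n)\mathcal D'$ as measures. By (7),

$$
\mathcal D_u^m\le e^{m\eta/n}(\mathcal D')^m\le\eta^{-1/4}(\mathcal D')^m.
$$

Run the learner on a sample from $\mathcal D'$, letting it return an arbitrary proper hypothesis if the sample is not realizable. Now $E_j^b$ is independent of $u_j^b$. A fixed point of $S^2$ lies in $C_j^b$ with probability $\eta$. Thus, under $\mathcal D'$, the expectation of

$$
\sigma_2(E_j^b\cap C_j^b)\cdot\mathbf 1\big[\sigma_2(E_j^b)\le\sqrt\eta\big]
$$

is at most $\eta^{3/2}$. Under $\mathcal D_u$ it is therefore at most $\eta^{5/4}$.

Summing over $j$ and $b$,

$$
\mathbb E\,W\le\sqrt\eta\,K\mu+K\eta^{5/4}\le25\,\eta^{1/4}K\mu .
$$

By Markov's inequality and (6), $\Pr(W>K\mu/8)\le1/4$. This probability is over $u$, the sample and the learner's coins. So for some fixed $u$ the learner fails with probability at least $3/4$. ∎

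### C.5 Proof of Theorem 4

For $\mathcal C_{d,k}$, we additionally impose $\theta_y=0$ in the program (1). The program is feasible, since we may scale up the target weights. It has at most $D=(d+1)k$ variables and a unique solution.

By the KKT conditions and Carathéodory's theorem for cones, the solution is determined by at most $D$ of the constraints. Deleting examples that contain none of these constraints leaves the solution unchanged.

Assume $m\ge2D$, and split the sample into $2D$ parts, each of size at least $\lfloor m/(2D)\rfloor$. Some $D$ of the parts can be deleted without changing the output, and the output is correct on them. Fix a choice of $D$ parts. The probability that the classifier trained on the rest has error greater than $\epsilon$, yet is correct on these parts, is at most $e^{-\epsilon m/4}$. So the learner fails with probability at most $4^De^{-\epsilon m/4}$. This proves the first part.

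Now let $k\le d+1$. Move each $p_y$ by less than $1/2$, by a rule that depends only on the solution, so that $p_1,\dots,p_k$ become affinely independent. By (1) the classifier remains consistent, so the argument above still applies.

By affine independence, there are $v\in\mathbb R^d$ and $a\in\mathbb R$ with

$$
\langle p_y,v\rangle+a=-\theta_y-\|p_y\|^2/2\qquad\text{for all }y.
$$

Then $-\|x-(p_y+v)\|^2/2$ differs from $w_y(x)$ by a term that does not depend on $y$. So the classifier is in $\mathcal P_{d,k}$. If all $\theta_y$ are zero, the vectors $p_y+v$ have a common positive norm, and rescaling them shows that the classifier is in $\mathcal C_{d,k}$. ∎

### C.6 The remaining parts of Theorems 1 and 2 and Corollary 3

**Upper bound for every ERM.** The predictions of an affine classifier on $2m$ words of length $t$ are determined by the signs of at most $mtk^2$ linear forms in $D=(d+1)k$ variables. For $m\ge D$ there are at most $(2emtk^2/D)^D$ sign vectors. By Fact 9,

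$$
m=O\left(\frac{D\log(tk/\epsilon)+\log(1/\delta)}{\epsilon}\right)
$$

examples suffice for every consistent affine classifier. This gives the upper bounds on $m_{\rm prop}$ and $m_{\rm ERM}$ in all three statements. The upper bounds on $m_{\rm PAC}$ are Theorem 4.

**Lower bound for every learner.** Take distinct unit vectors $a_1,\dots,a_{\lceil k/2\rceil}$. For $i\le k/2$, let $e_{i,1},\dots,e_{i,d-1}$ be an orthonormal basis of $a_i^\perp$. Given signs $s_{i,l}$, assign to the labels $2i-1$ and $2i$ the normalizations of

$$
a_i\pm\gamma\sum_ls_{i,l}\,e_{i,l}.
$$

If $k$ is odd, assign $a_{\lceil k/2\rceil}$ to the last label.

For small $\gamma$, the instance $a_i+\gamma e_{i,l}$ receives the label $2i-1$ or $2i$ according to the sign $s_{i,l}$. So $\mathcal C_{d,k}$, and hence also $\mathcal P_{d,k}\supseteq\mathcal C_{d,k}$, has Natarajan dimension at least $(d-1)\lfloor k/2\rfloor$. Repeating a letter gives the same bound for words.

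Fact 8 now gives the lower bounds on $m_{\rm PAC}$, and the term $\log(1/\delta)/\epsilon$ in all the other lower bounds. Together with Appendix C.4, this completes the proof of Theorem 1.

**From letters to words.** Suppose that a proper learner for $\mathcal H^t$ achieves error $\epsilon\le1/2$ from $m$ words. Given $mt$ independent labeled letters, group them into $m$ words and run this learner. If its output has error $\epsilon'$ on letters, then its error on words is $1-(1-\epsilon')^t$. If the latter is at most $\epsilon$, then $\epsilon'\le2\epsilon/t$.

We have thus obtained a proper learner for $\mathcal H$ with accuracy $2\epsilon/t$. Theorem 1 applies at this accuracy, after halving $c$ if necessary, and gives

$$
mt=\Omega\left(\frac{dkt}{\epsilon}\log\frac{tk}{\epsilon}\right).
$$

This is the lower bound on $m_{\rm prop}$ in Theorem 2. Finally, a proper learner for $\mathcal H^\infty$ is a proper learner for every $\mathcal H^t$. Letting $t$ tend to infinity shows that none exists. ∎
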